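# Smoothed complexity of dual methods for the matrix approximation problem in Frobenius norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study dual methods for finding the nearest positive semidefinite matrix subject to linear equalities and inequalities. The data matrix and the constraint matrices are arbitrary, and the Slater condition is assumed to hold with a margin. The right-hand sides receive independent Gaussian noise of size σ, small compared with that margin; a unit diagonal may be kept exact. We prove that, with high probability, the dual function grows quadratically on its whole initial level set, with an explicit inverse-polynomial modulus. For a normalized constraint map, the number of constraints enters this modulus only logarithmically. Consequently the perturbed problem is solved to accuracy ε in a polynomial multiple of log(1/ε) iterations by the projected gradient method, by its restarted acceleration, and by the active-set L-BFGS method with uniformly positive definite and bounded matrices. If the data matrix is also perturbed, strict complementarity and constraint nondegeneracy hold with inverse-polynomial margins. A polynomial bound is also proved for the primal-dual hybrid gradient method on perturbed linear semidefinite programs with bounded solutions. Lower bounds are given for gradient-type methods.

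**Keywords** Matrix approximation · Dual problem · Smoothed analysis · Error bound · Active set · L-BFGS

**Mathematics Subject Classification** 65K05 · 90C22 · 90C31 · 68Q25

## 1 Introduction

We consider the problem

$$\begin{cases}\min & \frac12\|X-C\|^2\\ \text{s.t.} & \langle A_i,X\rangle=b_i,\quad i\in\mathcal E,\\ & \langle A_i,X\rangle\ge b_i,\quad i\in\mathcal I,\\ & X\in\mathcal S^n_+,\end{cases}\tag{1.1}$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, the matrices $C,A_i$ lie in the space $\mathcal S^n$ of symmetric matrices, and $\mathcal S^n_+$ is the positive semidefinite cone. We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the operator norm.

Put $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$, and let $G=G_+-G_-$ be the splitting of $G\in\mathcal S^n$ into its positive and negative parts. The dual of (1.1) is

$$\min_{y\in\Omega}\ \phi(y):=\tfrac12\|(C+\mathcal A^*y)_+\|^2-b^Ty-\tfrac12\|C\|^2,\qquad \Omega=\{y: y_i\ge0,\ i\in\mathcal I\}.\tag{1.2}$$

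With $X(y)=(C+\mathcal A^*y)_+$ we have $\nabla\phi(y)=\mathcal AX(y)-b$, so a gradient costs one eigendecomposition.

The main application is the repair and stress testing of correlation matrices (Higham 2002), where $m$ can be of order $n^2$. The dual has been treated by quasi-Newton (Malick 2004), projected gradient (Boyd and Xiao 2005) and Newton-type methods (Qi and Sun 2006; Gao and Sun 2009). Shen et al. (2020) introduced an active-set L-BFGS method and proved that its accumulation points are optimal. In their tests it reached a residual of $10^{-5}$, usually in a few hundred iterations, with up to about half a million constraints. Their theory gives no rate, and leaves open why high accuracy is attainable with so many possibly degenerate constraints.

The general theory offers two kinds of answer. Under the Slater condition alone there are global sublinear rates, such as that of Sun et al. (2016). Under strict complementarity there are error bounds (Ding and Udell 2023) and linear rates, for Dykstra-type methods (Wang and Pong 2024) and, on linear semidefinite programs, for the alternating direction method (Kang et al. 2025) and the primal-dual hybrid gradient method (Jiang 2026). Such regularity is generic (Alizadeh et al. 1997; Drusvyatskiy et al. 2016). Genericity, however, bounds neither the rate nor the time at which it sets in.

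Smoothed analysis (Spielman and Teng 2004) asks for such bounds after a small random perturbation of an arbitrary instance. Kelner and Spielman (2006) used perturbed right-hand sides in linear programming. For first-order methods, polynomial bounds are known for perturbed matrix games (Anagnostides and Sandholm 2024) and random linear programs (Xiong 2025). These problems are polyhedral, and we know of no smoothed bound of this kind for semidefinite constraints.

The real-data experiments of Shen et al. (2020) suggest a model. There the data matrix is given and the diagonal is exact, but the bounds are drawn at random. We show that noise in the right-hand sides is enough. Assume that $\|\mathcal A\|_2\le1$, that the Slater condition holds with margin $\rho$ within distance $D$ of $C$, and that the noise level $\sigma$ is small compared with $\rho$. The following hold with probability $1-O(\delta)$.

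1. The function $\phi$ grows quadratically on its initial level set (Theorem 3.4). When all right-hand sides are perturbed, the condition number is
$$\kappa=O\Big(1+\frac{D^2\sqrt{\log 2m}}{\rho\,\sigma\,\delta}\Big).$$
An exact unit diagonal costs further explicit factors.
2. Accuracy $\varepsilon$ takes $O(\kappa\log(D/\varepsilon))$ gradient steps, or $O(\sqrt\kappa\log(D/\varepsilon))$ accelerated steps. The method of Shen et al. satisfies a polynomial bound of the same form, under their assumption on the quasi-Newton matrices (Theorem 3.6). Its active-set estimate is exact after polynomially many iterations (Theorem 3.7).
3. If $C$ is also perturbed, polynomially many accelerated steps followed by $O(\log\log(1/\varepsilon))$ Newton steps suffice (Theorem 3.9).

Theorem 3.11 gives a polynomial smoothed bound for linear semidefinite programs, in terms of a bound on the solution norm. Throughout, accuracy refers to the solution of the perturbed problem, and arithmetic and eigendecompositions are exact.

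Section 2 describes the model and the algorithms. Section 3 contains the convergence analysis. Section 4 treats entrywise bounds and proves lower bounds, and Section 5 concludes.

## 2 Perturbation model and algorithms

### 2.1 Perturbation model

Let $\mathcal Q\subset\mathcal E$ index the exact constraints. We allow two cases: $\mathcal Q$ is empty, or it consists of the $n$ constraints $X_{jj}=1$. The remaining indices form a set $\mathcal P$ of size $q\ge1$. Given a nominal vector $\bar b$, we set

$$b_i=\bar b_i+\sigma\xi_i\quad(i\in\mathcal P),\qquad b_i=\bar b_i=1\quad(i\in\mathcal Q),\tag{2.1}$$

with independent standard normal $\xi_i$.

We normalize the constraints so that $\|\mathcal A\|_2\le1$. Then $\nabla\phi$ is 1-Lipschitz. If $\mathcal Q\ne\emptyset$, this is done by removing the diagonals of the $A_i$, $i\in\mathcal P$, adjusting $\bar b$, and scaling. All parameters refer to the normalized problem. Entrywise bounds need no scaling (Section 4.1).

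### 2.2 Gradient methods

For $y\in\Omega$ put

$$g=\nabla\phi(y),\qquad y^+=P_\Omega(y-g),\qquad e=y-y^+,\qquad r=\|e\|.$$

Thus $e_i=g_i$ on $\mathcal E$ and $e_i=\min(y_i,g_i)$ on $\mathcal I$, so that

$$e_i^2\le g_ie_i\le g_i^2.\tag{2.2}$$

The projected gradient method iterates the nonexpansive map $y\mapsto y^+$. For every $z\in\Omega$,

$$\phi(y^+)-\phi(z)\le\tfrac12\|y-z\|^2-\tfrac12\|y^+-z\|^2.\tag{2.3}$$

Starting from $y$, $k$ steps of its accelerated version produce $\hat y\in\Omega$ with

$$\phi(\hat y)-\phi(y^*)\le 2\|y-y^*\|^2/(k+1)^2\tag{2.4}$$

for every minimizer $y^*$. These are Lemma 2.3 and Theorem 4.4 of Beck and Teboulle (2009).

### 2.3 Active-set L-BFGS algorithm

We restate the method of Shen et al. (2020), whose line search is that of Zhang and Hager (2004). Fix $\epsilon_0\in(0,\frac13)$, $\gamma,c_1\in(0,\frac12)$ and $\beta,c_2\in(0,1)$. Define

$$\epsilon(y)=\min(\epsilon_0,r),\qquad I_0(y)=\{i\in\mathcal I: y_i\le\epsilon(y)\},\qquad F=\{1,\dots,m\}\setminus I_0(y).$$

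**Algorithm 1.** Set $y^0=0$, $Q_0=1$ and $\bar\phi_0=\phi(0)$. At $y=y^k$, stop if $r=0$. Otherwise:

1. Let $H^k$ be the principal submatrix, indexed by $F$, of the L-BFGS inverse Hessian approximation. Put $d^1_F=d^2_F=-H^kg_F$.
2. For $i\in I_0(y)$ put $d^1_i=-e_i$. Put $d^2_i=-y_i$ if $g_i\ge-\epsilon(y)$, and $d_i^2=-g_i$ otherwise.
3. Take $d=d^2$ if $g^Td^2\le\gamma g^Td^1$, and $d=d^1$ otherwise.
4. Find the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $\phi(P_\Omega(y+\alpha d))\le\bar\phi_k+c_1\alpha g^Td$.
5. Put $y^{k+1}=P_\Omega(y+\alpha d)$, $Q_{k+1}=c_2Q_k+1$ and $\bar\phi_{k+1}=(c_2Q_k\bar\phi_k+\phi(y^{k+1}))/Q_{k+1}$.

## 3 Convergence analysis

Fix $\delta\in(0,1)$. We use the following assumptions.

- **(A1)** There are $\rho,\lambda,D>0$ such that, for every $u\in\mathbb R^{\mathcal P}$ with $\|u\|_\infty\le\rho$, problem (1.1) with right-hand side $\bar b+u$ has a feasible point $Z\succeq\lambda I$ with $\|Z-C\|\le D$. Moreover, $\sigma\sqrt{2\ln(2q/\delta)}\le\rho/2$.
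- **(A2)** There are constants $0<a_1\le1\le a_2$ with $a_1I\preceq H^k\preceq a_2I$ for all $k$.

If $\mathcal P=\mathcal I$, the first part of (A1) asks for a single positive definite feasible matrix with slack $\rho$ in each nominal inequality. The second part gives $\|b-\bar b\|_\infty\le\rho/2$ with probability at least $1-\delta$.

**Remark 3.1** Assumption (A2) is used only for Algorithm 1. It holds with the usual initial scaling and memory $l$ if a step $s$ and gradient difference $w$ are stored only when $s^Tw\ge c\|s\|^2$, for a fixed $c\in(0,1)$. Indeed, $\|w\|^2\le s^Tw$. So each update increases $\|H^{-1}\|_2$ by at most 1 and replaces $\|H\|_2$ by at most $(\|H\|_2+1)/c$. One may take $a_1=1/(l+1)$ and $a_2=(l+1)c^{-l-1}$.

### 3.1 Quadratic growth

Let $\mathcal L=\{y\in\Omega:\phi(y)\le0\}$. This set contains $0$. Put

$$R=D^2/\rho,\qquad\Lambda_0=\|C\|_2+D,\qquad\Lambda=\|C\|_2+2D+D^2/(2\lambda),$$

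$$\mathcal Z=\{y\in\Omega:\|y_{\mathcal P}\|_1\le R,\ \|C+\mathcal A^*y\|_2\le\Lambda\}.$$

**Lemma 3.1** *Assume (A1) and $\|b-\bar b\|_\infty\le\rho/2$. Then $\mathcal L\subset\mathcal Z$, and $\|X(y)-C\|\le2D$ on $\mathcal L$. Problem (1.2) has a solution $y^*$, and $X^*=X(y^*)$ solves (1.1). Moreover, $\phi^*:=\phi(y^*)\ge-D^2/2$, $\|X^*\|_2\le\Lambda_0$, and*

$$\tfrac12\|X(y)-X^*\|^2\le\phi(y)-\phi^*\qquad(y\in\Omega).\tag{3.1}$$

*Proof* For $G=C+\mathcal A^*y$ and any $Z\in\mathcal S^n$, expanding the squares gives

$$\phi(y)+\tfrac12\|Z-C\|^2=\tfrac12\|G_+-Z\|^2+\langle G_-,Z\rangle+y^T(\mathcal AZ-b).\tag{3.2}$$

For $y\in\mathcal L$, take $Z$ from (A1) with $u=(b-\bar b)_{\mathcal P}+\frac\rho2\operatorname{sign}(y_{\mathcal P})$. Then

$$\tfrac12\|G_+-Z\|^2+\lambda\operatorname{tr}G_-+\tfrac\rho2\|y_{\mathcal P}\|_1\le\tfrac12D^2.$$

This proves the first two assertions. Since $G$ and $y_{\mathcal P}$ determine $y_{\mathcal Q}$ affinely, $\mathcal L$ is compact and $y^*$ exists.

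The optimality conditions at $y^*$ say that $X^*$ is feasible and $y^{*T}(\mathcal AX^*-b)=0$. At $y=y^*$, the right side of (3.2) is therefore nonnegative for feasible $Z$ and zero for $Z=X^*$. Hence $X^*$ is optimal and $\phi^*=-\frac12\|X^*-C\|^2$. By (A1), $\|X^*-C\|\le D$. Finally, (3.2) with $Z=X^*$ gives (3.1). □

The next lemma is the main probabilistic step. Its proof adapts the sliding-paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate and Jensen's lemma (see Crandall et al. 1992, Lemma A.3). It plays the role of the winner-gap estimate in discrete smoothed analysis (Beier and Vöcking 2006). For compact $Y\subset\mathbb R^q$, let $w(Y)=\mathbb E\max_{u\in Y}\xi^Tu$ be the Gaussian width.

**Lemma 3.2** *Let $Y\subset\mathbb R^q$ be nonempty and compact, let $f:Y\to\mathbb R$ be continuous, and let $\mu>0$. Let $V$ be the set of $v\in\mathbb R^q$ for which some $u_v\in Y$ satisfies*

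$$f(u)-v^Tu\ge f(u_v)-v^Tu_v+\tfrac\mu2\|u-u_v\|^2\qquad\text{for all }u\in Y.\tag{3.3}$$

*Then, for every $\bar v$,*

$$\mathbb P(\bar v+\sigma\xi\notin V)\le3\mu\,w(Y)/\sigma.$$

*Proof* After a translation we may assume $0\in Y$. The set $V$ is closed and $u_v$ is unique. Adding (3.3) for two points $v,v'\in V$ gives

$$(v-v')^T(u_v-u_{v'})\ge\mu\|u_v-u_{v'}\|^2.$$

Expanding the square shows that $T(v)=v-\mu u_v$ is nonexpansive on $V$.

The map $T$ is also onto $\mathbb R^q$. Given $a$, let $\hat u$ minimize $f(u)-a^Tu-\frac\mu2\|u\|^2$ on $Y$, and put $v=a+\mu\hat u$. This function differs by a constant from $f(u)-v^Tu-\frac\mu2\|u-\hat u\|^2$. Thus $v\in V$, $u_v=\hat u$ and $T(v)=a$.

Let $p$ be the density of $\bar v+\sigma\xi$, and put $p_*(a)=\min_{u\in Y}p(a+\mu u)$. Since $p_*(T(v))\le p(v)$, we have

$$\{p_*>t\}\subset T(V\cap\{p>t\})\qquad(t>0).$$

A nonexpansive map does not increase Lebesgue measure. Integrating over $t$ therefore gives $\int_Vp\ge\int p_*$.

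Put $x=\mu w(Y)/\sigma$. Since $0\in Y$, every $u\in Y$ satisfies $w(Y)\ge\mathbb E(\xi^Tu)_+=\|u\|/\sqrt{2\pi}$. Hence

$$\int p_*=\mathbb E\min_{u\in Y}\exp\Big(-\frac\mu\sigma\xi^Tu-\frac{\mu^2\|u\|^2}{2\sigma^2}\Big)\ge1-x-\pi x^2.$$

This proves the claim when $x\le1/3$. Otherwise the claim is trivial. □

The multipliers of an exact diagonal receive no noise. They are controlled by the following inequality, which yields a global form of the nondegeneracy established by Qi and Sun (2006).

**Lemma 3.3** *If $\|G\|_2\le\Lambda$ and $\|H\|_2\le2\Lambda$, then*

$$\tfrac12\|(G+H)_+\|^2-\tfrac12\|G_+\|^2-\langle G_+,H\rangle\ge\frac{\operatorname{tr}(HG_+H)}{6\Lambda}.$$

*Proof* Put $X=G_+$, $a=\operatorname{tr}(HXH)$ and $t=1/(6\Lambda)$. Let $X'=(I+tH)X(I+tH)$ and $\Delta=X'-X$. Since $X'\succeq0$,

$$\tfrac12\|(G+H)_+\|^2\ge\langle G+H,X'\rangle-\tfrac12\|X'\|^2.$$

So the left side of the claim is at least $\langle H,\Delta\rangle-\langle G_-,X'\rangle-\frac12\|\Delta\|^2$. Using $G_-X=0$ and $\|XH\|^2\le\Lambda a$, we obtain

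$$\langle H,\Delta\rangle\ge(2t-2\Lambda t^2)a,\qquad\langle G_-,X'\rangle\le\Lambda t^2a,$$

$$\tfrac12\|\Delta\|^2\le\tfrac12(2t+2\Lambda t^2)^2\Lambda a\le3\Lambda t^2a.$$

The total is at least $(2t-6\Lambda t^2)a=ta$. □

Define

$$\mu=\frac{\sigma\delta}{3R\sqrt{2\ln(2q)}},\qquad\kappa=\begin{cases}1+1/\mu,&\mathcal Q=\emptyset,\\ 6\Lambda+3\Lambda_0/\mu,&\mathcal Q\neq\emptyset.\end{cases}\tag{3.4}$$

If $\mathcal Q\ne\emptyset$, feasible matrices have unit diagonal, so $\Lambda\ge\Lambda_0\ge1$. Thus $\kappa\ge1$ in both cases.

**Theorem 3.4** *Assume (A1). With probability at least $1-2\delta$, we have $\|b-\bar b\|_\infty\le\rho/2$, the solution $y^*$ of (1.2) is unique, and*

$$\phi(y)-\phi^*\ge\frac1{2\kappa}\|y-y^*\|^2\qquad\text{for all }y\in\mathcal Z.\tag{3.5}$$

*In particular, (3.5) holds on $\mathcal L$. The statement remains true if $R,\Lambda_0,\Lambda$ are replaced by larger constants.*

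*Proof* Let $Y=\{u\in\mathbb R^{\mathcal P}:u_{\mathcal I}\ge0,\ \|u\|_1\le R\}$. Then $w(Y)\le R\,\mathbb E\|\xi\|_\infty\le R\sqrt{2\ln(2q)}$. Define

$$f(u)=\inf\{\phi(y)+b_{\mathcal P}^Tu:\ y\in\mathbb R^m,\ y_{\mathcal P}=u\}.$$

This convex function does not depend on the noise. It is finite, by (3.2) with $Z=I$, and hence continuous.

By Lemma 3.2, with probability at least $1-2\delta$ we have both $\|b-\bar b\|_\infty\le\rho/2$ and (3.3) for $v=b_{\mathcal P}$. For any dual solution $y^*$, the vector $y^*_{\mathcal P}$ lies in $Y$ and minimizes $f(u)-v^Tu$ there. So it equals $u_v$. For $y\in\mathcal Z$ and $h=y-y^*$ we conclude that

$$\phi(y)-\phi^*\ge\tfrac\mu2\|h_{\mathcal P}\|^2.$$

This settles the case $\mathcal Q=\emptyset$.

Otherwise put $H=\mathcal A^*h$ and $a=\operatorname{tr}(HX^*H)$. Since $\nabla\phi(y^*)^Th\ge0$, Lemma 3.3 gives $a\le6\Lambda(\phi(y)-\phi^*)$. As $X^*$ has unit diagonal,

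$$\|h_{\mathcal Q}\|=\|(X^*)^{1/2}\operatorname{Diag}(h_{\mathcal Q})\|\le\sqrt a+\sqrt{\Lambda_0}\,\|h_{\mathcal P}\|.$$

Therefore $\|h\|^2\le2a+3\Lambda_0\|h_{\mathcal P}\|^2\le2\kappa(\phi(y)-\phi^*)$. Uniqueness follows because all solutions lie in $\mathcal Z$. □

### 3.2 Iteration bounds

The passage from quadratic growth to an error bound is standard (Drusvyatskiy and Lewis 2018). We record the constants we need.

**Lemma 3.5** *On the event of Theorem 3.4, every $y\in\mathcal L$ satisfies*

$$\|y-y^*\|\le4\kappa r,\qquad\phi(y)-\phi^*\le5\kappa\,g^Te.$$

*Proof* Inequality (2.3) with $z=y$ gives $y^+\in\mathcal L$. With $z=y^*$ and (3.5), it gives $(1+1/\kappa)\|y^+-y^*\|^2\le\|y-y^*\|^2$. The first claim follows because $1-(1+1/\kappa)^{-1/2}\ge1/(4\kappa)$.

The projection inequality gives $g^T(y^+-y^*)\le e^T(y^+-y^*)\le4\kappa r^2$. By convexity and (2.2),

$$\phi(y)-\phi^*\le g^Te+4\kappa r^2\le5\kappa\,g^Te.\qquad\square$$

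**Theorem 3.6** *Assume (A1). With probability at least $1-2\delta$, the following holds for all $\varepsilon\in(0,D/2]$. Starting from $y=0$, the accuracy $\|X(y)-X^*\|\le\varepsilon$ is attained*

*(i) by the projected gradient method in $O(\kappa\log(D/\varepsilon))$ steps;*

*(ii) by the accelerated method, restarted every $\lceil\sqrt{8\kappa}\rceil$ steps, in $O(\sqrt\kappa\log(D/\varepsilon))$ steps;*

*(iii) under (A2), by Algorithm 1 in $O((m+\Gamma/\epsilon_0)\kappa\log(D/\varepsilon))$ iterations, where $\Gamma=\|C\|+2D+\|b\|$. Each iteration uses $O(\log(2m+\Gamma/\epsilon_0))$ eigendecompositions.*

*The implied constants are absolute in (i) and (ii). In (iii) they depend only on $a_1,a_2,\beta,\gamma,c_1,c_2$.*

*Proof* Work on the event of Theorem 3.4. By Lemma 3.1, it suffices to reduce $\phi-\phi^*$ from $D^2/2$ to $\varepsilon^2/2$.

(i) By (2.3) and Lemma 3.5,

$$\phi(y^+)-\phi^*\le r\|y-y^*\|\le4\kappa r^2\le8\kappa(\phi(y)-\phi(y^+)).$$

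So each step multiplies the gap by at most $8\kappa/(1+8\kappa)$.

(ii) By (2.4) and (3.5), a cycle that starts in $\mathcal L$ at least halves the gap. In particular, it ends in $\mathcal L$.

(iii) Suppose that $\phi(y^k)\le\bar\phi_k\le0$, as is true for $k=0$. At $y=y^k$ put

$$\Theta=\sum_{i\in I_0(y)}g_ie_i+\|g_F\|^2.$$

By (2.2), $\Theta\ge g^Te\ge r^2$. By (A2) and step 3, $-g^Td\ge\gamma a_1\Theta$. Each component of $d$ in $I_0(y)$ either equals $-e_i$ or has modulus at most $r$. Hence $\|d\|^2\le(m+a_2^2)\Theta$.

We next check when $y+\alpha d\in\Omega$. On $I_0(y)$ we have $d_i\ge-y_i$, so $\alpha\le1$ suffices. On $F\cap\mathcal I$ there are two cases.

- If $\epsilon(y)=r$, then $y_i>r\ge|e_i|$, which forces $e_i=g_i$. Thus $\|g_F\|\le r$, and $\alpha\le1/a_2$ suffices.
- If $\epsilon(y)=\epsilon_0$, then $\alpha\le\epsilon_0/(a_2\Gamma)$ suffices, since $\|g\|\le\Gamma$ by Lemma 3.1.

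We also have $\phi(y+\alpha d)\le\phi(y)+\alpha g^Td+\frac12\alpha^2\|d\|^2$ and $c_1<\frac12$. So the accepted step is at least

$$\alpha_0=\beta\min\Big\{\frac1{a_2},\ \frac{\epsilon_0}{a_2\Gamma},\ \frac{\gamma a_1}{m+a_2^2}\Big\}.$$

This bounds the number of trial steps.

Put $E_k=\phi(y^k)-\phi^*$, $\bar E_k=\bar\phi_k-\phi^*$ and $c=c_1\alpha_0\gamma a_1/(5\kappa)<1$. Lemma 3.5 gives $E_{k+1}\le\bar E_k-cE_k$. By step 5, $E_{k+1}\le\bar E_{k+1}\le\bar E_k$, which continues the induction. Since $1/Q_{k+1}\ge1-c_2$,

$$\bar E_{k+1}\le\bar E_k-(1-c_2)(\bar E_k-E_{k+1}),\qquad\bar E_{k+2}\le\bar E_{k+1}-(1-c_2)cE_{k+1}.$$

Combining these yields $\bar E_{k+2}\le(1-(1-c_2)c)\bar E_k$. □

### 3.3 Active set and nondegeneracy

**Theorem 3.7** *Assume (A1) and put $\tau_0=\sigma\delta/m$. With probability at least $1-3\delta$, the conclusions of Theorem 3.4 hold and*

$$y_i^*+\nabla_i\phi(y^*)\ge\tau_0\qquad(i\in\mathcal I).\tag{3.6}$$

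*On this event, $I_0(y)=\{i\in\mathcal I:y_i^*=0\}$ for every $y\in\Omega$ with $\|y-y^*\|<\tau_1:=\min(\epsilon_0,\tau_0/3)$. Under (A2), this applies to all iterates of Algorithm 1 after the first $O((m+\Gamma/\epsilon_0)\kappa\log(2+\kappa D/\tau_1))$.*

*Proof* Let $X^{(i)}$ solve (1.1) with constraint $i\in\mathcal I$ deleted, whenever that problem is feasible. It is independent of $b_i$. Hence $v_i=b_i-\langle A_i,X^{(i)}\rangle$ has modulus below $\tau_0$ with probability at most $\tau_0/\sigma$. Discard these events, whose total probability is at most $\delta$.

If $v_i\le-\tau_0$, then $X^*=X^{(i)}$ and $\nabla_i\phi(y^*)=-v_i$. Suppose that $v_i\ge\tau_0$. By the optimality conditions, $X^*$ is the projection of $C+y_i^*A_i$ onto the feasible set without constraint $i$. Projections are nonexpansive, so

$$v_i\le\langle A_i,X^*-X^{(i)}\rangle\le y_i^*\|A_i\|^2\le y_i^*.$$

This proves (3.6).

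Let $s=\|y-y^*\|<\tau_1$, and note that $r\le2s$. If $y_i^*>0$, then $y_i\ge\tau_0-s>r$, so $i\notin I_0(y)$. If $y_i^*=0$, then $g_i\ge\tau_0-s>y_i$. Thus $y_i=e_i\le r$ and $y_i\le s<\epsilon_0$, so $i\in I_0(y)$. The last assertion follows from (3.5) and the decay of $\bar E_k$. □

We now perturb $C$ as well. The next lemma keeps the spectrum of $C+\mathcal A^*y^*$ away from zero, although $y^*$ depends on the noise. Averaging over shifts of the spectrum is an idea of Wegner (1981). It applies here because a certain Jacobian is monotone under such shifts.

**Lemma 3.8** *Suppose that all $N=n(n+1)/2+m$ coordinates of $(C,b)$, in an orthonormal basis, are independent normal variables with standard deviations at least $\eta$. Let $P(s,t)$ be the probability that (1.2) has a solution $y$ for which $C+\mathcal A^*y$ has an eigenvalue in $[s-t,s+t]$. Then*

$$P(0,t)\le\delta+12\,t\,n^{3/2}\sqrt{N/\delta}\,/\eta.$$

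*Proof* Define a Lipschitz map of $\mathcal S^n\times\mathbb R^m$ into itself by

$$\Phi(G,z)=(G-\mathcal A^*P_\Omega z,\ \mathcal AG_++z-P_\Omega z).$$

We have $\Phi(G,z)=(C,b)$ exactly when $G=C+\mathcal A^*y$ and $z=y-\nabla\phi(y)$ for a solution $y$ of (1.2). Dual solutions are subgradients of the optimal value of (1.1), which is convex in $b$. So almost every $(C,b)$ has at most one preimage.

Let $p$ be the density of $(C,b)$. By the area formula, the probability that the preimage exists and lies in a Borel set $U$ equals

$$\int_Up(\Phi(G,z))\,|\det D\Phi(G,z)|\,dG\,dz.\tag{3.7}$$

Suppose that $G$ is nonsingular and all $z_i\ne0$. Put $J=\mathcal E\cup\{i\in\mathcal I:z_i>0\}$, and let $\Pi_G$ be the derivative of $G\mapsto G_+$. Block elimination gives

$$|\det D\Phi(G,z)|=\det(\mathcal A_J\Pi_G\mathcal A_J^*).$$

In an eigenbasis of $G$, the operator $\Pi_G$ multiplies entry $(j,k)$ by

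$$\frac{(\lambda_j)_++(\lambda_k)_+}{|\lambda_j|+|\lambda_k|}\in[0,1].\tag{3.8}$$

These numbers do not decrease when $G$ is replaced by $G+sI$ with $s\ge0$. Hence neither does the determinant.

Put $B=\sqrt{N/\delta}$ and $s_0=\eta/(2B\sqrt{2n})$. Outside an event of probability $\delta$, the standardized noise has norm at most $B$. For $0\le s\le s_0$, the shift moves $\Phi$ by at most $s\sqrt{2n}\le\eta/(2B)$. On the retained event it therefore multiplies $p\circ\Phi$ by at least $e^{-5/8}>1/2$. Translating in (3.7) gives

$$P(0,t)\le\delta+2P(s,t)\qquad(0\le s\le s_0).$$

There are $n$ eigenvalues, so $\int_{\mathbb R}P(s,t)\,ds\le2tn$. Averaging over $[0,s_0]$ finishes the proof. □

**Theorem 3.9** *Let $b$ be given by (2.1), and let $C=\bar C+\sigma W$, where $W$ is an independent standard Gaussian element of $\mathcal S^n$. Assume (A1) for $\bar C$, and put*

$$M=n+m+\|\bar C\|+D+\sigma+\sigma^{-1}+\rho^{-1}+\lambda^{-1}+\delta^{-1}.$$

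*There is an absolute constant $c$ such that, with probability at least $1-5\delta$, the dual solution $y^*$ is unique, (3.6) holds, and:*

*(i) every eigenvalue of $G^*=C+\mathcal A^*y^*$ has modulus at least $M^{-c}$;*

*(ii) $\|X^*\mathcal A^*h\|\ge M^{-c}\|h\|$ for every $h$ supported on the set $J$ of constraints that hold with equality at $X^*$;*

*(iii) at most $M^c$ restarted accelerated steps, followed by $O(\log\log(1/\varepsilon))$ Newton steps, give $\|X(y)-X^*\|\le\varepsilon$ for any $\varepsilon\le1/4$.*

*Proof* In this proof, "polynomial" means bounded by a fixed power of $M$. Write $\omega=(C,b_{\mathcal P})\in\mathbb R^{N_0}$, with mean $\bar\omega$. Consider the data satisfying

$$\|\omega-\bar\omega\|\le\sigma\sqrt{N_0/\delta},\qquad\|b-\bar b\|_\infty\le\rho/2.$$

For these data (A1) holds with a common polynomial $D$. By Lemma 3.1, we can choose polynomial $R,\Lambda_0,\Lambda$ so large that the dual solutions of any such instance strictly satisfy both bounds defining $\mathcal Z$ for any other.

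Let $\mathcal G$ be the set of such data for which (3.5) holds, with the corresponding polynomial $\kappa$. Conditioning on $C$ in Theorem 3.4 gives $\mathbb P(\mathcal G)\ge1-3\delta$. As before, (3.6) costs a further $\delta$.

(i) If $\mathcal Q=\emptyset$, apply Lemma 3.8 with $\delta/2$ and an inverse-polynomial $t$. If $\mathcal Q\ne\emptyset$, we compare with a problem whose diagonal is random.

For $\omega,\omega'\in\mathcal G$, the difference of the two dual functions is $\sqrt2\|\omega-\omega'\|$-Lipschitz. Adding their inequalities (3.5) shows that $y^*$ is $\sqrt2\kappa$-Lipschitz on $\mathcal G$. Hence $X=G^*_+$ and $S=G^*_-$ are $3\kappa$-Lipschitz on $\mathcal G$.

For $d\in\mathbb R^n$ with $\|d-\mathbf 1\|_\infty\le\theta\le1/2$, put $T=\operatorname{Diag}(d)^{1/2}$, $X'=TXT$ and $S'=T^{-1}ST^{-1}$. Define

$$\Psi_d(\omega)=\big(C+(X'-X)-(S'-S),\ b_{\mathcal P}+\mathcal A_{\mathcal P}(X'-X)\big).$$

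We have $X'S'=0$ and $\operatorname{diag}X'=d$, and all slacks are unchanged. So $y^*$ solves the dual problem with data $\Psi_d(\omega)$ and prescribed diagonal $d$, and its associated matrix is $X'-S'$. The two congruences preserve rank and change nonzero eigenvalues by a factor of at most 2. If $G^*$ has an eigenvalue in $[-t,t]$, then $X'-S'$ therefore has one in $[-2t,2t]$.

On $\mathcal G$, the map $\Psi_d-\mathrm{id}$ is $12\theta\kappa$-Lipschitz and has norm at most $4\theta\sqrt n\Lambda$. Choose an inverse-polynomial $\theta$ so small that

- $\|\Psi_d(\omega)-\Psi_d(\omega')\|\ge(1-\frac1{4N_0})\|\omega-\omega'\|$ on $\mathcal G$;
- the Gaussian density at $\Psi_d(\omega)$ is at least $2/3$ of that at $\omega\in\mathcal G$.

The first property shows that $\Psi_d$ retains at least $3/4$ of the Lebesgue measure of a set. Hence $\mathbb P(\Psi_d(U))\ge\frac12\mathbb P(U)$ for Borel $U\subset\mathcal G$.

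Now take $d=\mathbf 1+\eta\xi'$, with independent standard normal $\xi'$ and $\eta=\min(\sigma,\theta/(2\sqrt n))$. Then $\|d-\mathbf 1\|_\infty\le\theta$ with probability at least $3/4$. So the probability that $\omega\in\mathcal G$ and $G^*$ has an eigenvalue in $[-t,t]$ is at most $3P(0,2t)$, computed for the problem with random diagonal. Lemma 3.8, applied with $\delta/6$, makes this at most $\delta$ for an inverse-polynomial $t$.

(ii) By (3.6), $J=\mathcal E\cup\{i\in\mathcal I:y_i^*>0\}$. Thus $y^*+sh\in\mathcal Z$ for small $|s|$, and $\nabla\phi(y^*)^Th=0$. By (i), $\phi$ is smooth near $y^*$. With $H=\mathcal A^*h$, (3.5) and (3.8) give

$$\|h\|^2/\kappa\le h^T\nabla^2\phi(y^*)h=\langle H,\Pi_{G^*}H\rangle\le2\|X^*H\|^2/t^2.\tag{3.9}$$

(iii) For $\|G-G^*\|\le t/2$, write $G_+=\frac1{2\pi \mathrm i}\oint\zeta(\zeta I-G)^{-1}d\zeta$, along the rectangle with real parts $0,\Lambda+t$ and imaginary parts $\pm t$. The resolvent has norm at most $2/t$ there. Differentiating twice shows that $\nabla^2\phi$ has a polynomial Lipschitz constant within distance $t/2$ of $y^*$.

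By (3.9), Newton's method for the restriction of $\phi$ to $\mathbb R^J$ converges quadratically to $y^*$ from a ball of inverse-polynomial radius. By (3.5) and the proof of Theorem 3.6(ii), the accelerated method enters any such ball in polynomially many steps. Theorem 3.7, with $\epsilon_0=1/4$, then identifies $J$. Set the other coordinates to zero and start Newton's method. □

**Remark 3.2** Statement (i) is strict complementarity with a margin. Statement (ii) is a quantitative form of constraint nondegeneracy, the hypothesis under which Gao and Sun (2009) prove quadratic convergence.

### 3.4 Linear objective

Replace the objective of (1.1) by $\langle C,X\rangle$. The dual is then no longer smooth, so we work with the monotone optimality system. The next lemma is a quantitative counterpart of the almost-everywhere differentiability of monotone maps (Mignot 1976). Its first step follows the idea behind the variation bounds of Alberti and Ambrosio (1999).

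**Lemma 3.10** *Let $S$ be a maximal monotone operator with domain $\mathbb R^N$ and values of norm at most $R$. Let $v=\bar v+\sigma\xi$, with $\xi$ standard normal, and put $B=\sqrt N+\sqrt{2\ln(2/\delta)}$. With probability at least $1-\delta$, $S(v)$ is a single point and*

$$\|z'-S(v)\|\le K\|v'-v\|\qquad\text{for all }v'\text{ and }z'\in S(v'),$$

*where $K=O(N^2BR/(\sigma\delta))$.*

*Proof* Normalize so that $\bar v=0$ and $\sigma=1$, and let $p$ be the standard normal density. We have $\mathbb P(\|v\|>B)\le\delta/2$. Near the ball of radius $B+1$, the density changes by a bounded factor over distances at most $2/B$.

Suppose first that $S$ is smooth, and put $s=1/(BR)$. The map $x\mapsto x+sS(x)$ is injective. By monotonicity,

$$\|(I+s\,DS)h\|^2\ge\|h\|^2+s^2\|DS\,h\|^2.$$

All singular values of $I+s\,DS$ are therefore at least 1, and $|\det(I+s\,DS)|\ge s\|DS\|_2$. A change of variables gives $\int p(x+sS(x))\,s\|DS(x)\|_2\,dx\le1$. Hence

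$$\int_{\|x\|\le B+1}\|DS\|_2\,p\,dx=O(BR).\tag{3.10}$$

Fix a coordinate vector $\mathbf e_i$ and $L>0$. Call $x$ bad if $\|x\|\le B$ and $\|S(x+t\mathbf e_i)-S(x)\|>L|t|$ for some $|t|\le1/B$. A bad point is the center of an open segment parallel to $\mathbf e_i$, of length at most $2/B$, on which $\|DS\|_2$ has average greater than $L/2$.

On each line, a compact set of bad points is covered by finitely many such segments with overlap at most two. The density is constant up to a bounded factor on each segment. By Fubini's theorem and (3.10), the bad set has probability $O(BR/L)$.

Take $L$ to be a sufficiently large multiple of $NBR/\delta$. Then, with probability at least $1-\delta$,

$$\|S(v+t\mathbf e_i)-S(v)\|\le L|t|\qquad\text{for all }i\text{ and all }t\in\mathbb R.$$

For $|t|>1/B$ this follows from the bound $R$.

Given $h\neq0$, put $u=S(v+h)-S(v)$ and $t=2\sqrt N\|h\|$. Choose a signed coordinate vector $\mathbf e$ with $u^T\mathbf e\ge\|u\|/\sqrt N$. Monotonicity at $v+h$ and $v+t\mathbf e$ gives

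$$\|u\|\|h\|\le u^T(t\mathbf e-h)\le(S(v+t\mathbf e)-S(v))^T(t\mathbf e-h)\le6NL\|h\|^2.$$

This proves the smooth case with $K=6NL$.

A general $S$ is single-valued almost everywhere. Its mollifications are monotone, are bounded by $R$, and converge to it almost everywhere. With probability at least $1-\delta$, the estimate holds at $v$ for infinitely many mollifications. For almost every such $v$, it then holds for $S$ at almost every $v'$.

Finally, let $z'\in S(v')$ be arbitrary, with $u=z'-S(v)\ne0$. Choose points $v_j\to v'$ at which the estimate holds, with $(v_j-v')/\|v_j-v'\|\to u/\|u\|$. Monotonicity gives $\liminf_j(S(v_j)-z')^Tu\ge0$. Hence $\|u\|^2\le K\|v'-v\|\|u\|$. □

The primal-dual hybrid gradient method (Chambolle and Pock 2011) starts from $(X^0,y^0)=(0,0)$ and iterates

$$X^{k+1}=\big(X^k-\tfrac12(C-\mathcal A^*y^k)\big)_+,\qquad y^{k+1}=P_\Omega\big(y^k+\tfrac12(b-\mathcal A(2X^{k+1}-X^k))\big).\tag{3.11}$$

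**Theorem 3.11** *Let $\|\mathcal A\|_2\le1$. Perturb all $N=n(n+1)/2+m$ orthonormal coordinates of arbitrary data $(\bar C,\bar b)$ by independent normal noise of standard deviation $\sigma$. Fix $R>0$. With probability at least $1-\delta$ the following holds. If the resulting linear semidefinite program has a KKT pair $z^*=(X^*,y^*)$ of norm at most $R$, then for every $\varepsilon\in(0,R]$ iteration (3.11) is within $\varepsilon$ of $z^*$ after*

$$O\big((1+K^2)\log(2R/\varepsilon)\big)\ \text{steps},\qquad K=O\Big(\frac{N^2(\sqrt N+\sqrt{\ln(2/\delta)})R}{\sigma\delta}\Big).$$

*Proof* Write $\mathcal N$ for normal cones. The KKT system is $v\in\mathcal T(z)$, where $v=(-C,b)$ and

$$\mathcal T(X,y)=\big(-\mathcal A^*y+\mathcal N_{\mathcal S^n_+}(X),\ \mathcal AX+\mathcal N_\Omega(y)\big).$$

Add to $\mathcal T$ the normal cone of the ball of radius $3R$. The sum is maximal monotone with bounded domain, so it is surjective. Apply Lemma 3.10 to its inverse $S$, which does not depend on the noise.

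As in He and Yuan (2012), (3.11) is a proximal point iteration:

$$v+Q(z^k-z^{k+1})\in\mathcal T(z^{k+1}),\qquad Q=\begin{pmatrix}2I&\mathcal A^*\\ \mathcal A&2I\end{pmatrix},\quad I\preceq Q\preceq3I.$$

Monotonicity gives

$$\|z^{k+1}-z^*\|_Q^2+\|z^k-z^{k+1}\|_Q^2\le\|z^k-z^*\|_Q^2.$$

In particular $\|z^k\|\le(1+\sqrt3)R<3R$, so $z^{k+1}\in S(v+Q(z^k-z^{k+1}))$. Lemma 3.10 yields $\|z^{k+1}-z^*\|_Q\le3K\|z^k-z^{k+1}\|_Q$. Each step therefore divides $\|z^k-z^*\|_Q^2$ by at least $1+1/(9K^2)$. □

## 4 Examples and lower bounds

### 4.1 Correlation matrices with entrywise bounds

Consider the constraints $X_{jj}=1$ and $l_{ij}\le X_{ij}\le u_{ij}$, on an arbitrary set of pairs $i<j$. Then

$$\|\mathcal AX\|^2\le\sum_jX_{jj}^2+2\sum_{i<j}X_{ij}^2=\|X\|^2,$$

so the normalization holds however many bounds there are.

Suppose that $C$ has unit diagonal and entries in $[-1,1]$. Suppose also that the nominal intervals contain $[-\rho,\rho]$ for some $\rho\le1$, as do those in tests E1 and E2 of Shen et al. (2020). The first part of (A1) holds with $Z=I$, $\lambda=1$ and $D=n$. For $\sigma$ as in (A1), with only the bounds perturbed, (3.4) gives

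$$\kappa=O\big(n^3\sqrt{\log n}/(\rho\sigma\delta)\big),$$

uniformly in $C$ and in the constraint pattern.

### 4.2 Noise in the bounds is needed

**Proposition 4.1** *Let $n=2$, with constraints $X_{11}=X_{22}=1$ and $-X_{12}\ge-1+s$, where $0<s<1$. Let $C_{12}=c\ge2$ and $C_{jj}=1+a_j$, with $\|a\|\le1/2$. Starting from $0$, the projected gradient method needs more than $1/(2s)-2$ steps to attain $\|X(y)-X^*\|<s$.*

*Proof* The dual solution is $y^*=(-a_1,-a_2,2(c-1+s))$, and $\lambda_{\min}(X^*)=s$. For $s=0$, the point $\hat y=(1-c-a_1,1-c-a_2,0)$ is optimal.

By nonexpansiveness, the iterates for $s=0$ stay within $\|\hat y\|\le\sqrt2(c-1)+\frac12$ of $\hat y$. For the same reason, the $k$th iterates for $s$ and for $0$ differ by at most $ks$. Since $\|y^*-\hat y\|\ge\sqrt6(c-1)$, we get $\|y^k-y^*\|\ge\frac12-ks$.

If $\|X(y^k)-X^*\|<s$, then $X(y^k)$ is positive definite. Thus $X(y^k)-X^*=\mathcal A^*(y^k-y^*)$, which gives $\|y^k-y^*\|<\sqrt2s$. □

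The proposition applies on a set of data matrices with nonempty interior. So noise in $C$ alone cannot give this method a bound logarithmic in $1/\varepsilon$ that is uniform over the constraints.

Now take $s=\sigma\xi$. The first part of (A1) holds with $Z=I$ and $\rho=1$. With probability at least $\delta/9$ we have $\sigma\delta/2<s<\sigma\delta$. Accuracy $\sigma\delta/2$ then takes more than $1/(2\sigma\delta)-2$ steps. The dependence on $\sigma\delta$ in Theorem 3.6(i) is therefore sharp up to the logarithm.

### 4.3 The accelerated bound

When $\mathcal Q=\emptyset$, the proof of Theorem 3.4 works for any fixed compact $Y\subset\Omega$. Outside an event of probability $\delta$, the inclusion $\mathcal L\subset Y$ implies quadratic growth on $\mathcal L$ with $\kappa=1+3w(Y)/(\sigma\delta)$. In terms of this width, the factor $\sqrt\kappa$ in Theorem 3.6(ii) is optimal up to a logarithm.

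**Proposition 4.2** *For every $m$ and $\sigma$ there are an instance with $\mathcal Q=\emptyset$ and a compact set $Y$ with $w(Y)\le26\sigma m^2$ such that the following holds with probability at least $0.8$. We have $\mathcal L\subset Y$ and $\phi(0)-\phi^*\le20\sigma^2m^2$. Every sequence with $y^0=0$ and $y^k\in\operatorname{span}\{\nabla\phi(y^j):j<k\}$ satisfies*

$$\|X(y^k)-X^*\|\ge\sigma/(15m^2)\qquad(k<m).$$

*Proof* Let $T=\frac18\operatorname{tridiag}(-1,2,-1)$ be of order $m$, and let $t_i$ be the columns of $T^{1/2}$. Take $n=2m$, $C=0$, $\bar b=0$ and equality constraints with $A_i=\operatorname{Diag}(t_i,-t_i)$. Then $\|\mathcal A\|_2\le1$ and

$$\phi(y)=\tfrac12y^TTy-\sigma\xi^Ty.$$

We have $\operatorname{tr}T^{-1}=\frac43m(m+2)\le4m^2$. So $\xi^TT^{-1}\xi\le40m^2$ with probability at least $0.9$. On this event the initial gap is as claimed, and $\mathcal L\subset Y:=\{y:y^TTy\le160\sigma^2m^2\}$. Moreover, $w(Y)\le\sqrt{160}\,\sigma m\sqrt{\operatorname{tr}T^{-1}}\le26\sigma m^2$.

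For $k<m$ we have $\nabla\phi(y^k)=-\sigma p(T)\xi$, where $p$ is a polynomial with $\deg p<m$ and $p(0)=1$. Write $p(x)=\sum_{i<m}\gamma_iU_i(1-4x)$, with $U_i$ the Chebyshev polynomials of the second kind. Then $\sum_i(i+1)\gamma_i=1$, so $\sum_i\gamma_i^2\ge m^{-3}$.

The eigenvalues of $T$ are $\lambda_j=(1-\cos\theta_j)/4$, with $\theta_j=j\pi/(m+1)$. Discrete orthogonality of the sines gives

$$\sum_jp(\lambda_j)^2\ge\sum_jp(\lambda_j)^2\sin^2\theta_j=\frac{m+1}2\sum_i\gamma_i^2\ge\frac1{2m^2}.$$

With probability at least $0.9$, all coordinates of $\xi$ in an eigenbasis of $T$ have modulus at least $1/(10m)$. Then $\|X(y^k)-X^*\|\ge\|\nabla\phi(y^k)\|\ge\sigma/(15m^2)$. □

## 5 Conclusion

Under a Slater margin, a small Gaussian perturbation of the right-hand sides makes the dual of the matrix approximation problem polynomially conditioned with high probability. This gives global linear rates for gradient methods and, under (A2), for the active-set L-BFGS method. Perturbing the data matrix as well gives quantitative strict complementarity and nondegeneracy, and a polynomial bound for linear semidefinite programs with bounded solutions.

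The bounds hold for every nominal instance satisfying the assumptions, and they are much larger than the iteration counts reported in practice. They do not show that L-BFGS is faster than the gradient method. We have not optimized the exponents in Theorems 3.9 and 3.11.
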